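# Limits of Lazy Factored Inference for Finite-State Queries on a Random List

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy factored inference (LFI) bounds a query by running a factored algorithm on a finite part of an infinite model. We study the cost of bringing the bounds within $\varepsilon$ of each other. The model is the random list that was used to introduce LFI, and the queries are finite-state programs that walk along it with $k$ forward cursors. Cost is the size of a multilinear sum-product circuit whose bounds are valid for all values of the model's tables. This covers LFI with variable elimination under every expansion strategy. With two cursors, the worst-case cost is $\exp\Theta\big(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\big)$. A new algorithm attains this cost, whereas variable elimination can require $(1/\varepsilon)^{\Omega(1)}$. With three cursors, one fixed query forces cost $(1/\varepsilon)^{\Omega(1)}$ on every such circuit. As $k$ grows, the worst-case exponent approaches, but never reaches, the exponent $0.985\ldots$ of enumerating the likely lists.

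## 1. INTRODUCTION

A recursive probabilistic program can define infinitely many random variables, and an algorithm can inspect only finitely many. LFI (Pfeffer et al., 2015) expands part of the model, gives everything else a special unknown value, and applies an algorithm such as variable elimination (VE). The result is an interval for the query probability. Its authors prove that deeper expansion never widens the interval, provided that inference is exact and no new evidence appears. In their grammar experiment, factored inference takes most of the time. They propose further factored algorithms and better expansion strategies as the next steps.

We ask how much those two kinds of improvement can achieve. We keep the random list from their paper and vary only the query. The list has length at least $n$ with probability $2^{-n}$, so just $\log(1/\varepsilon)$ cells matter for an interval of width $\varepsilon$. The difficulty lies in summing over them. It turns out to be governed by the number of cursors that the query holds into the list.

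The table gives the worst-case sum-product cost for a fixed finite-state query. Throughout, logarithms are binary and $n=\lceil\log(1/\varepsilon)\rceil\ge2$.

| Cursors | Cost of an interval of width $\varepsilon$ |
|---|---|
| 1 | $\Theta(n)$ (elementary) |
| 2 | $2^{\Theta(\sqrt{n\log n})}$, although VE needs $2^{\Omega(n)}$ |
| 3 | $2^{\Theta(n)}$ |
| $k\to\infty$ | exponent of $1/\varepsilon$ is $\gamma-k^{-\Theta(1)}$, where $\gamma\approx0.985$ is the exponent of enumeration |

These lower bounds need no complexity assumption. For two cursors we also prove a matching lower bound for all deterministic algorithms, assuming the Exponential Time Hypothesis (ETH) and taking the query as part of the input.

We first describe the queries and the cost measure. We then give the two-cursor algorithm, state the lower bounds, and discuss earlier work. The proofs are in the supplement that follows the references.

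## 2. RANDOM LISTS WITH SEVERAL CURSORS

The model has independent variables $E_i$ and $H_i$ for $i\ge1$. The variable $E_i$ ends the list before cell $i$ with probability 0.5. The variable $H_i$ is the symbol in cell $i$. It is `'a`, written 0, with probability 0.6, and `'b`, written 1, with probability 0.4. The pair of probabilities for a variable is its *table*. For a string $w$, put
$$\operatorname{wt}(w)=0.3^{\#0\text{s in }w}\;0.2^{\#1\text{s in }w}.$$
The list begins with $w$ with probability $\operatorname{wt}(w)$ and equals $w$ with probability $\operatorname{wt}(w)/2$.

**Definition 1 (Cursor Program).** *A $k$-cursor program has finitely many states and $k$ cursors, which start at the front of the list. Each state names a cursor. That cursor either reads one cell and advances, or sees the end of the list. Depending on the state and on what was seen, the program enters a next state or returns a Boolean. It must return on every finite list.*

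These are the halting deterministic one-way $k$-head automata. In the Figaro language, a state is a function of $k$ lists that ends in a tail call:

```
def q(x: Element[L], y: Element[L]): Element[Boolean] =
  Chain(x, (l: L) => l match {
    case Empty => Constant(false)
    case Cons(h, t) => Chain(h, (s: Symbol) =>
      if (s == 'a) q1(t, y) else q2(t, y)) })
```

The `contains` query of Pfeffer et al. uses one cursor. Our running example, ROWS, uses two. It reads the list in groups of three cells, called *slots*.

- The first bit of a slot is 1 if the slot ends a *row*.
- The other two are *data bits*. The value 00 is a blank, 10 and 01 are two letters, and 11 is illegal.

The *word* of a row is its sequence of letters, with blanks omitted. ROWS accepts if the list consists of complete legal rows that all have the same word. To check this, one cursor stays a row ahead of the other, and both skip blanks.

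## 3. THE COST OF FACTORED BOUNDS

Exact factored algorithms add and multiply table entries, and the expression they build remains correct when the entries change. Following Darwiche (2003), we record this arithmetic as a circuit.

**Definition 2 (Bounding Circuit).** *A bounding circuit for a program has binary $+$ and $\times$ gates. Its inputs are table entries and nonnegative constants. Its two outputs $L_{\rm true}$ and $L_{\rm false}$ satisfy:*

1. *Every monomial has total degree at most one in the entries of each table.*
2. *For every choice of probability tables, $L_v\le\Pr(\text{the program returns }v)$.*

*Its gap is $1-L_{\rm true}-L_{\rm false}$, evaluated at the tables of Section 2.*

The query probability lies in $[L_{\rm true},1-L_{\rm false}]$. None of our examples uses evidence, so no normalization is needed.

LFI with VE yields a bounding circuit for any finite expansion, however that expansion was chosen. So do recursive conditioning, compilation of a truncated program to a decision diagram, and summation over disjoint explanations. The definition excludes sampling, loopy belief propagation, subtraction, and methods that are correct only when different cells have equal tables.

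There are two baselines. With one cursor, a forward pass over $n$ cells has size $O(n)$. This is optimal for `contains`, since the circuit must mention $H_i$ whenever $0.2^i/2>\varepsilon$ (see Lemma 1). With any number of cursors, we can enumerate the likely lists. Define $s$ and $\gamma$ by
$$0.3^s+0.2^s=1,\qquad \gamma=\frac{s}{1-s}.$$
Numerically, $s\approx0.4963$ and $\gamma\approx0.985$.

**Proposition 1.** *Let $\tau=\varepsilon^{1/(1-s)}$. There are $O(n\varepsilon^{-\gamma})$ lists of weight at least $\tau$, each of length $O(n)$. All other lists together have probability at most $\varepsilon$.*

## 4. THE STEPS OF A TWO-CURSOR ALGORITHM

A forward pass with two cursors would have to remember every symbol between them. The algorithm remembers those symbols only when there are few. When there are many, it simulates several stretches of the run side by side, so that a symbol's two readings happen together.

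Let the program have $m$ states, and put $W=\lceil\sqrt{n\log(mn)}\rceil$. We handle the empty list directly and treat each length $1\le N\le n$ separately.

### 4.1 STEP 1: CUT THE RUN INTO ROUNDS

Make the program move both cursors to the end before returning. Merge each step that only sees the end of the list into the preceding step. Every step is now the *first read* or the *second read* of a cell.

A *configuration* $c$ consists of the state and the number of cells that each cursor has read. Let $f(c)$ be the larger number and $b(c)$ the smaller. The *queue* of $c$ consists of the cells $b(c)+1,\dots,f(c)$.

A *round* that starts at $c$ takes at least one step and ends as soon as $b\ge f(c)$. Its second reads are exactly its initial queue, and its first reads are exactly its final queue. The run splits uniquely into rounds.

A boundary between rounds is a *checkpoint* if its queue has at most $W$ cells. The start and end of the run are checkpoints. Queues at different boundaries are disjoint, so consecutive checkpoints are at most $N/W+1$ rounds apart.

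### 4.2 STEP 2: RUN THE ROUNDS SIDE BY SIDE

We define a nondeterministic machine. At a checkpoint it holds the configuration $c_0$ and the symbols in the queue. If $c_0$ is final, it returns the program's answer. Otherwise it proceeds as follows.

1. Guess $1\le r\le N/W+1$ and configurations $c_1,\dots,c_r$ with $b(c_j)=f(c_{j-1})$. Among these, $c_r$ and only $c_r$ must have a queue of at most $W$ cells.
2. Create coroutines $P_1,\dots,P_r$, where $P_j$ simulates one round from $c_{j-1}$.
   - At a first read of cell $i$, $P_j$ guesses a symbol $\sigma$ and *emits* the table entry for $H_i=\sigma$. It then passes $\sigma$ to $P_{j+1}$ and suspends. The last coroutine instead appends $\sigma$ to a buffer of capacity $W$.
   - At a second read, $P_j$ resumes $P_{j-1}$ until it receives a symbol. The first coroutine instead uses the stored queue.
3. Run $P_r$ to the end of its round, then $P_{r-1}$, and so on down to $P_1$.
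4. Abort if a requested symbol is never supplied, an unrequested symbol is passed, the buffer overflows, or some $P_j$ does not end in $c_j$. Otherwise continue from $c_r$, with the buffer as the queue.

### 4.3 STEP 3: SUM OVER THE GUESSES

Use dynamic programming on the machine's state graph to sum, over computations that return $v$, the product of the emitted entries. Multiply by the entries of $E_1,\dots,E_{N+1}$ that give length $N$. Summing over $N$ produces $L_v$.

**Theorem 1.** *For every two-cursor program with $m$ states, a bounding circuit with gap at most $\varepsilon$ can be built and evaluated in time $m^{O(1)}\,2^{O(\sqrt{n\log(mn)})}$.*

For a fixed program, this cost grows more slowly than every positive power of $1/\varepsilon$.

## 5. ANALYSIS

The lower bounds on size in this section hold for all sufficiently small $\varepsilon$. The first shows that the exponent in Theorem 1 is optimal, including its logarithm.

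**Theorem 2.** *Every bounding circuit for ROWS with gap at most $\varepsilon$ has size $2^{\Omega(\sqrt{n\log n})}$.*

To see where the logarithm comes from, consider $r$ rows that spell a word of length $h$, with $rh=\Theta(n)$. Splitting the list between rows requires remembering the word, which takes $h$ bits. Splitting every row requires remembering how many letters of each row lie on one side, which takes $\Omega(r\log h)$ bits. The two costs balance at $h=\Theta(\sqrt{n\log n})$.

The algorithm of Section 4 decomposes different lists in different ways. VE commits to a single decomposition, and no expansion strategy makes up for this.

By a *run of VE* we mean any computation of the following form. It starts from the tables, each used at most once, and arbitrary further factors with constant nonnegative entries. It multiplies pairs of factors and sums out variables until one factor remains. That factor contains $L_{\rm true}$ and $L_{\rm false}$.

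**Theorem 3.** *Every run of VE that forms a bounding circuit for ROWS with gap at most $\varepsilon$ uses a factor with $(1/\varepsilon)^{\Omega(1)}$ entries.*

For programs with $n^{O(1)}$ states, Theorem 1 is conditionally optimal even outside the sum-product setting. ETH states that 3-SAT requires time exponential in the number of variables.

**Theorem 4.** *Assume ETH. No deterministic algorithm, given $n$ and a two-cursor program with $m$ states, approximates the acceptance probability to within $2^{-n}$ in time $m^{O(1)}\,2^{o(\sqrt{n\log n})}$.*

A third cursor rules out subpolynomial circuits. Three cursors can test whether a set is independent in an expander graph, where the list itself describes the graph using constantly many cells per vertex.

**Theorem 5.** *There is a three-cursor program for which every bounding circuit with gap at most $\varepsilon$ has size $(1/\varepsilon)^{\Omega(1)}$.*

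It remains to compare the exponent with that of enumeration. Let $S_P(\varepsilon)$ be the least size of a bounding circuit for $P$ with gap at most $\varepsilon$. Define
$$\gamma_k=\sup_{P\text{ with }k\text{ cursors}}\ \limsup_{\varepsilon\to0}\frac{\log S_P(\varepsilon)}{\log(1/\varepsilon)}.$$
Theorems 1 and 5 give $\gamma_1=\gamma_2=0<\gamma_3$.

**Theorem 6.** *There are absolute constants $C,\kappa>0$ such that, for all $k\ge1$,*
$$\gamma-Ck^{-\kappa}\ \le\ \gamma_k\ \le\ \gamma\Big(1-\frac1{3k^2}\Big).$$

## 6. DISCUSSION AND RELATED WORK

### 6.1 CONNECTION TO EXPLANATION SEARCH

Pfeffer et al. contrast their factors with the explanations enumerated by logical methods such as that of Poole (1993). Proposition 1 describes the simplest explanation search, in which every explanation is a complete list. Theorem 6 compares it with factoring. For any fixed number of cursors, factoring reduces the circuit size by a power of $1/\varepsilon$. In the worst case, that power tends to zero as the number of cursors grows.

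### 6.2 OTHER RELATED WORK

Later systems compute guaranteed bounds for continuous programs (Beutner, Ong, and Zaiser, 2022), exact answers for a class of recursive programs (Chiang, McDonald, and Shan, 2023), and lazily built decision diagrams (Bowers et al., 2025). We know of no earlier result that gives the optimal sum-product cost of a gap $\varepsilon$ for two or more cursors.

The closest lower bounds come from knowledge compilation. Bova et al. (2014), building on work of Razgon, prove a strongly exponential bound for formulas built from expanders. De Colnet and Mengel (2020) prove exponential bounds for approximate compilation. Gashkov and Sergeev (2012) obtain nearly maximal monotone arithmetic complexity for explicit polynomials. In those results, the hard function can be wired freely at each size. Here one finite-state program must serve for every accuracy, and it can only move forward. Theorem 1 shows that this restriction changes the answer.

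Several of our tools are borrowed.

- Parts (a), (b), and (c) of Lemma 2 adapt arguments of Bova et al. (2016), Gashkov and Sergeev (2012), and Pipatsrisawat and Darwiche (2010), respectively.
- Cutting at short layers goes back to Lipton and Tarjan (1979).
- Theorem 3 uses a fooling set chosen after the partition, a standard device (Kushilevitz and Nisan, 1997).
- Theorem 5 uses the monotone expanders of Bourgain and Yehudayoff (2013), a layout in the style of Kannan's (1985) unraveling, and the counting argument of Bova et al. (2014).
- The upper bound in Theorem 6 uses the mirrored blocks of Yao and Rivest (1978).

The jump between two and three cursors has a parallel in graph layout. Bipartite graphs made of two monotone matchings are planar, while those made of three can be expanders (Dujmović, Sidiropoulos, and Wood, 2016). In our setting, however, the graph traced by the cursors depends on the list. Planarity would suggest a cost of $2^{O(\sqrt n)}$, which Theorem 2 excludes.

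## 7. CONCLUSION AND FUTURE WORK

On its introductory model, LFI with VE admits a superpolynomial worst-case speedup for two-cursor queries, and we have determined the optimal sum-product cost up to a constant in the exponent. For three cursors, no expansion strategy or bounding circuit avoids a power of $1/\varepsilon$ in the worst case.

The value of $\gamma_3$ and the exact decay rate of $\gamma-\gamma_k$ remain open. It would also be useful to know how much can be gained on a fixed three-cursor query by exploiting the fact that all cells have the same tables.

## REFERENCES

Beutner, R., Ong, C.-H. L., and Zaiser, F. (2022). Guaranteed bounds for posterior inference in universal probabilistic programming. *PLDI*.

Bourgain, J., and Yehudayoff, A. (2013). Expansion in $SL_2(\mathbb R)$ and monotone expanders. *Geometric and Functional Analysis* 23.

Bova, S., Capelli, F., Mengel, S., and Slivovsky, F. (2014). A strongly exponential separation of DNNFs from CNF formulas. arXiv:1411.1995.

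Bova, S., Capelli, F., Mengel, S., and Slivovsky, F. (2016). Knowledge compilation meets communication complexity. *IJCAI*.

Bowers, M., Lew, A., Tenenbaum, J., Solar-Lezama, A., and Mansinghka, V. (2025). Stochastic lazy knowledge compilation for inference in discrete probabilistic programs. *PLDI*.

Chiang, D., McDonald, C., and Shan, C. (2023). Exact recursive probabilistic programming. *OOPSLA*.

Darwiche, A. (2003). A differential approach to inference in Bayesian networks. *Journal of the ACM* 50.

de Colnet, A., and Mengel, S. (2020). Lower bounds for approximate knowledge compilation. arXiv:2011.13721.

Dujmović, V., Sidiropoulos, A., and Wood, D. (2016). Layouts of expander graphs. *Chicago Journal of Theoretical Computer Science*. arXiv:1501.05020.

Gashkov, S., and Sergeev, I. (2012). A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. *Sbornik: Mathematics* 203.

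Kannan, R. (1985). Unraveling $k$-page graphs. *Information and Control* 66.

Kushilevitz, E., and Nisan, N. (1997). *Communication Complexity*. Cambridge University Press.

Lipton, R., and Tarjan, R. (1979). A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics* 36.

Lokshtanov, D., Marx, D., and Saurabh, S. (2018). Slightly superexponential parameterized problems. *SIAM Journal on Computing* 47.

Pfeffer, A., Ruttenberg, B., Sliva, A., Howard, M., and Takata, G. (2015). Lazy factored inference for functional probabilistic programming. arXiv:1509.03564.

Pipatsrisawat, K., and Darwiche, A. (2010). A lower bound on the size of decomposable negation normal form. *AAAI*.

Poole, D. (1993). Logic programming, abduction and probability. *New Generation Computing* 11.

Yao, A., and Rivest, R. (1978). $k+1$ heads are better than $k$. *Journal of the ACM* 25.

## SUPPLEMENT: PROOFS

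### A.1 FROM CIRCUITS TO RECTANGLES

A *template* fixes a list length $N$ and the symbols outside a set $X$ of free cells. We identify its completions with $\{0,1\}^X$ and write $\mathrm{Acc}$ for the accepted ones.

A *rectangle* is a set $A\times B$, where $A$ and $B$ are sets of assignments to the two sides of a partition of $X$. It is *balanced on* $Y\subseteq X$ if each side contains at least $|Y|/3$ cells of $Y$.

In a *set circuit*, each gate $g$ has cells $X_g$ and computes a set $S_g\subseteq\{0,1\}^{X_g}$. A leaf computes a single assignment to at most one cell. A union gate has two children with the same cells. A Cartesian product gate has two children with disjoint cells.

**Lemma 1.** *Take a template with $N\ge1$ and a bounding circuit of size $S$ and gap at most $\varepsilon$. There is a set $F\subseteq\mathrm{Acc}$ such that the lists in $\mathrm{Acc}\setminus F$ have total probability at most $\varepsilon$. If $F$ is nonempty, it has a set circuit of size $O(SN)$. In particular, $F=\mathrm{Acc}$ when $\varepsilon<0.2^N/2$.*

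*Proof.* For an assignment $\omega$ to the model's variables, let $L_v(\omega)$ be the output at the deterministic tables given by $\omega$. Condition 1 of Definition 2 and independence give $L_v=\mathbb E\,L_v(\omega)$. So the gap is the expectation of $1-L_{\rm true}(\omega)-L_{\rm false}(\omega)$, which is nonnegative by condition 2.

Fix $H_{N+1}$ and all variables of index above $N+1$ so that the conditional expectation is at most $\varepsilon$. This does not change the probability of any list of length $N$. Now fix the length and symbols required by the template, and let $F$ be the set of completions with $L_{\rm true}>0$. By condition 2, $F\subseteq\mathrm{Acc}$, and both outputs vanish on $\mathrm{Acc}\setminus F$. This gives the probability bound. The last claim follows because every list of length $N$ has probability at least $0.2^N/2$.

In the restricted circuit, remove gates that compute the zero polynomial, and then gates that no longer feed $L_{\rm true}$. Nothing can cancel, so condition 1 forces the children of each remaining product to involve disjoint tables. Replace each gate by the set of assignments on which it is positive. Products become Cartesian products. Sums become unions once each child is padded with all assignments to its missing cells. Pad the output in the same way. Each padding takes $O(N)$ gates. ∎

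**Lemma 2.** *Let $F$ have a set circuit of size $S$, and let $Y\subseteq X$ with $|Y|\ge2$.*

*(a) $F$ is a union of at most $S$ rectangles balanced on $Y$.*

*(b) If $\Lambda\ge2$ and every rectangle $A\times B\subseteq F$ has $\min(|A|,|B|)\le\Lambda$, then $|F|\le S\Lambda^3$.*

*(c) Suppose that $F$ arises in Lemma 1 from a run of VE whose factors have at most $Q$ entries. Then $F$ is a union of at most $Q$ rectangles that share one partition, balanced on $Y$.*

*Proof.* Let $C_g$ be the set of assignments $\beta$ to $X\setminus X_g$ with $S_g\times\{\beta\}\subseteq F$. Say that $w$ *passes* $g$ if $w\in S_g\times C_g$. Every $w\in F$ passes the output. If it passes a union, it passes a child. If it passes a product, it passes both children.

(a) Descend from the output through gates that $w$ passes. At a product, take the child with more cells of $Y$. The first gate with at most $2|Y|/3$ such cells has at least $|Y|/3$ of them. So $w$ lies in a balanced rectangle $S_g\times C_g\subseteq F$.

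(b) Call $g$ large if $|S_g|>\Lambda$, and small otherwise. Leaves are small, and we may assume that the output is large. For $w\in F$, descend through large gates that $w$ passes for as long as possible, ending at $g$. Then $|C_g|\le\Lambda$. If $g$ is a product, both children are small, so at most $\Lambda^3$ lists end there. If $g$ is a union, the restriction of $w$ to $X_g$ belongs to a small child, so at most $2\Lambda^2\le\Lambda^3$ lists end there.

(c) If a table of a cell in $Y$ is absent, multiply the result by the sum of its entries, which changes no value. The operations form a binary tree, so some factor $\varphi$ is built from between a third and two thirds of the tables in $Y$. We have $L_{\rm true}=\sum_z\varphi(z)\rho(z)$, where each $\rho(z)\ge0$ depends only on tables not used in $\varphi$. Hence $F=\bigcup_z\{\varphi(z)>0\}\times\{\rho(z)>0\}$. ∎

### A.2 PROOF OF THEOREM 1

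Consider a computation that does not abort. Coroutine $P_j$ ends in $c_j$, so its first reads are the cells $f(c_{j-1})+1,\dots,f(c_j)$, in order. Since $b(c_j)=f(c_{j-1})$, these are exactly the second reads of the next round, in the same order. Thus each cell is guessed once, and both reads see the same symbol. The rounds therefore join into the true run on the guessed list.

Conversely, a list determines its rounds and checkpoints, and hence every guess. With those guesses, each coroutine follows its true round, and $P_{j+1}$ requests exactly the symbols that $P_j$ supplies. By the time the machine turns to finishing $P_j$, coroutine $P_{j+1}$ has finished, so $P_j$ has no first reads left. The machine does not abort.

Computations that do not abort thus correspond bijectively to lists of length $N$. It follows that $L_v$ is exactly the polynomial for the probability that the list has length at most $n$ and the program returns $v$. Definition 2 holds, and the gap is $2^{-n-1}\le\varepsilon$.

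The machine stores $O(n/W+1)$ configurations of $O(\log(mn))$ bits each, two buffers of $W$ symbols, and the status of the coroutines. Add a clock that aborts after $(mn)^{O(1)}$ moves. This suffices for every correct computation and makes the state graph acyclic. The total memory is $O(\sqrt{n\log(mn)}+\log(mn))$ bits. Building the state graph and summing over its paths takes time polynomial in its size, $m$, and $n$. ∎

### A.3 PROOF OF THEOREM 2

Let $h$ be a large multiple of 50, and put $q=h/50$ and $r=\lfloor h/\log h\rfloor$. The template has $r$ rows of $2h$ slots, with only the data bits free. Thus $N=6rh$ and $|X|=4rh$. Take the largest $h$ with $\varepsilon<0.2^N/2$, so that $h=\Theta(\sqrt{n\log n})$.

By Lemmas 1 and 2(a), a bounding circuit of size $S$ expresses $\mathrm{Acc}$ as a union of $O(SN)$ rectangles balanced on $X$.

Define a distribution $\mu$ on $\mathrm{Acc}$ as follows. Choose a uniform word of length $h$. Independently in each row, write it in a uniform set of $h$ slots and leave the rest blank. It suffices to prove $\mu(R)\le2^{-\Omega(h)}$ for every balanced rectangle $R=A\times B\subseteq\mathrm{Acc}$.

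Call a slot *split* if its data bits lie on different sides. Since 11 is illegal, one data bit of each split slot is 0 throughout $R$.

**Case 1: some row has at least $q$ split slots.** Each of these slots excludes one letter. Under $\mu$, a row is distributed as independent slots, blank with probability $1/2$ and each letter with probability $1/4$, conditioned on having exactly $h$ letters. That condition has probability at least $1/(2h+1)$. Hence
$$\mu(R)\le(2h+1)(3/4)^q.$$

In the remaining cases, every row has fewer than $q$ split slots. In each split slot, move one constant bit to the other side. The set $R$ is still a rectangle, and every slot is now *owned* by one side. Each side keeps more than $4rh/3-rq$ bits, so it owns more than $0.6\,rh$ slots. Call a row *mixed* if each side owns at least $q$ of its slots.

**Case 2: at least $r/10$ rows are mixed.** For $\alpha\in A$ and $\beta\in B$, let $a_j(\alpha)$ and $b_j(\beta)$ count the letters that they put in row $j$. All rows of an accepted list have equally many letters, so
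$$a_j(\alpha)-a_1(\alpha)=b_1(\beta)-b_j(\beta).$$
The left side therefore does not depend on $\alpha$. So the vector $(a_1,\dots,a_r)$ takes at most $2h+1$ values on $R$.

Under $\mu$, the $a_j$ are independent. Suppose that row $j$ is mixed and the first side owns $u$ of its slots. Then $u(2h-u)\ge qh$. Using $\binom ut\le2^u/\sqrt u$ and $\binom{2h}h\ge4^h/(2\sqrt h)$, we get, for every $t$,
$$\Pr(a_j=t)=\frac{\binom ut\binom{2h-u}{h-t}}{\binom{2h}{h}}\le\frac{2\sqrt h}{\sqrt{u(2h-u)}}\le\frac2{\sqrt q}.$$
Hence $\mu(R)\le(2h+1)(2/\sqrt q)^{r/10}=2^{-\Omega(h)}$.

**Case 3: fewer than $r/10$ rows are mixed.** In some row $i$, the second side owns fewer than $q$ slots. Otherwise the first side would own at most $(r/10)2h+rq<0.6\,rh$ slots. Symmetrically, in some row $j$ the first side owns fewer than $q$ slots.

We may assume $\mu(R)>0$. Fix $(\alpha_0,\beta_0)\in R$ whose word $x_0$ has length $h$, and take any $(\alpha,\beta)\in R$. The list $(\alpha,\beta_0)$ is also accepted, so it has a single word. Changing one slot changes a row's word by at most one insertion, deletion, or substitution.

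Row $i$ shows that the words of $(\alpha,\beta)$ and $(\alpha,\beta_0)$ are within edit distance $q$. Row $j$ shows that the latter word is within distance $q$ of $x_0$. So every word that occurs in $R$ shares a subsequence of length $h-2q$ with $x_0$.

Let $\mathsf H$ be binary entropy. The number of such words of length $h$ is at most
$$\binom h{2q}^2 2^{2q}\le2^{(2\mathsf H(0.04)+0.04)h}\le2^{0.53h}.$$
The word is uniform under $\mu$, so $\mu(R)\le2^{-0.47h}$. ∎

### A.4 PROOF OF THEOREM 3

Take the largest $t$ with $\varepsilon<0.2^{3t}/2$. Use the template of $t$ slots with all cells free, and let $Y$ contain the first data bit of each slot. By Lemmas 1 and 2(c), $\mathrm{Acc}$ is a union of at most $Q$ rectangles with a common partition balanced on $Y$. Assign each slot to the side that holds its bit in $Y$.

Put $h=\lfloor t/6\rfloor$. Take the shortest prefix containing $h$ slots of one side, say the first. It contains fewer than $h$ slots of the second side, so the remaining suffix contains at least $h$ of those. Make the prefix and the suffix two rows. Select $h$ first-side slots in row 1 and $h$ second-side slots in row 2. For each word $x$ of length $h$, let $w_x$ have $x$ in the selected slots of both rows and blanks elsewhere. Each $w_x$ is accepted.

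Suppose that $w_x$ and $w_y$ lie in one rectangle, with $x\ne y$. Then both hybrids, which take one side from each list, are accepted. A slot where the two lists differ cannot be split, since one hybrid would contain 11 there. So the hybrid with its first side from $w_x$ has word $x$ in row 1 and word $y$ in row 2. It is rejected, a contradiction.

Hence $Q\ge2^h=(1/\varepsilon)^{\Omega(1)}$. ∎

### A.5 PROOF OF THEOREM 4

We use the following result of Lokshtanov, Marx, and Saurabh (2018). Under ETH, no $2^{o(r\log r)}$-time algorithm decides whether a graph on $[r]\times[r]$ has a clique of the form $\{(1,v_1),\dots,(r,v_r)\}$.

Given such a graph, build a program that accepts exactly the lists made of $r$ copies of the binary encoding of such a tuple $(v_1,\dots,v_r)$. These lists have length $N=r^2\lceil\log r\rceil$. One cursor runs a copy ahead of the other to check that the copies agree. While the trailing cursor reads copy $i$, the program stores $v_i$ and checks that $(i,v_i)$ is adjacent to $(j,v_j)$ for each $j>i$. A state holds a position, two short numbers, and constantly many bits. So the program has $r^{O(1)}$ states and can be built in polynomial time.

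The acceptance probability is 0 if there is no clique, and at least $0.2^N/2$ otherwise. Accuracy $2^{-n}$ with $n=3N+3$ distinguishes these cases. Finally, $\sqrt{n\log n}=\Theta(r\log r)$. ∎

### A.6 PROOF OF THEOREM 5

We use the following result.

**Monotone expanders** (Bourgain and Yehudayoff, 2013). *There are constants $c>0$ and $d$ such that, for every sufficiently large $M$, there are strictly increasing partial maps $\psi_1,\dots,\psi_d$ from $[M]$ to $[M]$ with $|\bigcup_j\psi_j(U)|\ge(1+c)|U|$ whenever $|U|\le M/2$.*

An increasing partial map is determined by its domain and image, so two bits per point describe it.

**The program.** A slot now holds an end-of-row bit, a mark, and one data bit. The program expects an even number of rows $u_1,v_1,u_2,v_2,\dots$. It checks that all rows have the same data. It also checks, for all $j$ and $i$, that the $i$th marked slots of $u_j$ and $v_j$ do not both have data 1.

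Cursor 2 first skips $u_1$. Stage $j$ starts with cursors 1 and 3 at $u_j$ and cursor 2 at $v_j$, and proceeds as follows.

1. Cursors 1 and 2 traverse $u_j$ and $v_j$, comparing data.
2. Cursors 3 and 1 traverse $u_j$ and $v_j$, checking marked slots.
3. If cursor 2 is at the end of the list, accept. Otherwise cursors 3 and 2 traverse $v_j$ and $u_{j+1}$, comparing data.

The cursors are then in place for stage $j+1$. A failed check or an unexpected end causes rejection.

**The bound.** Remove the fixed points of each $\psi_j$, and let $G$ be the graph with edges $\{x,\psi_j(x)\}$. It has degree at most $2d$. Every $U$ with $|U|\le M/2$ has at least $c|U|$ neighbors outside $U$.

The template has $2d$ rows of $M$ slots, with only the data bits free. Row $u_j$ marks the domain of $\psi_j$, and row $v_j$ marks its image. Accepted completions correspond to independent sets of $G$. We have $N=6dM$. Take the largest $M$ with $\varepsilon<0.2^N/2$, so that $M=\Theta(n)$.

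Apply Lemmas 1 and 2(a), with $Y$ the data bits of $u_1$, which we identify with the vertices. A balanced partition cuts at least $cM/3$ edges, and these contain a matching of size at least $cM/(12d)$. In a rectangle inside $\mathrm{Acc}$, each cut edge has an endpoint that is always 0. So the rectangle excludes a fixed set of at least $cM/(12d)$ vertices.

In a graph of degree at most $2d$, a uniform independent set contains a given vertex with probability at least $2^{-2d-1}$. Indeed, adding that vertex and deleting its neighbors is at most $2^{2d+1}$-to-one. Conditioning on the absence of some vertices gives a uniform independent set of the remaining graph. Hence each rectangle covers at most a fraction
$$(1-2^{-2d-1})^{cM/(12d)}$$
of $\mathrm{Acc}$. Therefore $S=2^{\Omega(n)}$. ∎

### A.7 PROOFS OF PROPOSITION 1 AND THEOREM 6

*Proof of Proposition 1.* Since $0.3^s+0.2^s=1$, the number $\operatorname{wt}(u)^s$ is the probability that a sequence of biased coin tosses begins with $u$. So $\sum_u\operatorname{wt}(u)^s\le1$ over any prefix-free set.

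Each length thus has at most $\tau^{-s}=\varepsilon^{-\gamma}$ lists of weight at least $\tau$, and only lengths $O(n)$ occur. Every other list has a shortest prefix $u$ of weight below $\tau$. These prefixes form a prefix-free set, so their total weight is at most $\tau^{1-s}\sum_u\operatorname{wt}(u)^s\le\varepsilon$. ∎

*Proof of the upper bound in Theorem 6.* We sum exactly the lists of weight at least $\tau$. Put $K=2k^2$, and enumerate the lists shorter than $K$. Divide any other list into intervals $I_1,\dots,I_K$ whose lengths differ by at most one. A cursor is *in* the interval that contains the next cell it would read.

For $j\le k^2$, say that the pair $(I_j,I_{K+1-j})$ is *met* if both intervals contain a cursor at the same moment. Cursors only move forward, so each ordered pair of cursors accounts for at most one $j$. Since $k(k-1)<k^2$, some pair is never met.

The *profile* of a list records:

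- its length $N$ and the number of 1s in each interval;
- the sequence of configurations reached just after a cursor leaves an interval;
- the returned value.

For a fixed program, there are $n^{O(1)}$ profiles. A profile determines the weight $p\ge\tau$ of the list and the first unmet pair $(I,J)$.

Fix a profile and the symbols outside $I\cup J$. The recorded configurations divide the run into segments, and no segment reads both $I$ and $J$. Having the profile is therefore a conjunction of conditions that each involve at most one of $I$ and $J$. The possible contents form a product $A\times B$, and the corresponding monomials can be summed with $O(N(|A|+|B|))$ gates.

Let $p_i$ be the weight of a string with the composition prescribed for $I_i$. There are at most $p_i^{-s}$ such strings. Summing over the symbols outside $I\cup J$, the profile costs at most
$$O(N)\max_i\prod_{j\ne i}p_j^{-s}=O(N)\,p^{-s}\max_i p_i^{\,s}.$$
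We have $p_i\le0.3^{N/K-1}$, $p\ge0.2^N$, and $0.3<0.2^{2/3}$. Hence $p_i=O(p^{1/(3k^2)})$. The total size is at most $n^{O(1)}\tau^{-s(1-1/(3k^2))}$, and $\tau^{-s}=\varepsilon^{-\gamma}$. ∎

*Proof of the lower bound in Theorem 6.* Fix $0<\delta<1/100$. We construct a program with $\delta^{-O(1)}$ cursors that needs size at least $\varepsilon^{-(\gamma-25\delta)}$ for all small $\varepsilon$. This suffices because $\gamma_k$ is nonnegative and nondecreasing in $k$.

**Maps.** Let $t$ be least with $(1+c)^t\delta>1/2$. Consider all compositions $g$ of $t$ maps from $\{\mathrm{id},\psi_1,\dots,\psi_d\}$. The images under these maps of any set of at least $\delta M$ points cover more than half of $[M]$.

Let $f_1,\dots,f_D$ be the increasing partial maps $g'^{-1}\circ g$, with fixed points removed. Here $D=(d+1)^{2t}=\delta^{-O(1)}$. For any two disjoint sets of at least $\delta M$ points, some $f_j$ sends a point of the first to a point of the second.

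**A coloring.** Let $\ell$ be large, and put $h=2\ell+2$. There is a function $\chi:\{0,1\}^{2\ell}\to\{0,1\}$ that is not constant on any rectangle with $|A|,|B|\ge h$, under any partition of its $2\ell$ arguments. Indeed, a union bound over partitions and $h$-element sides shows that a random $\chi$ fails with probability at most
$$2^{2\ell}\cdot2^{2\ell h}\cdot2^{1-h^2}<1.$$

**The program.** The list is read as a sequence of *records*. A record has $\ell$ data bits and, for each $j\le D$, a source mark, a target mark, and a color bit. For each $j$, a fresh pair of cursors matches the $i$th source with the $i$th target, for every $i$. It checks that $\chi$ of their concatenated data equals the source's $j$th color bit. Malformed lists are rejected. This is a finite-state program with $2D$ cursors, and it does not depend on $M$.

**The template.** Group the strings of length $\ell$ by their number of 1s. Let $T$ be a group that maximizes $\sum_{u\in T}\operatorname{wt}(u)^s$. Its members have a common weight $2^{-\lambda}$, where $\ell\le\lambda\le3\ell$. Since there are $\ell+1$ groups, $|T|\ge2^{s\lambda}/(\ell+1)$.

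Take $M$ records whose marks encode $f_1,\dots,f_D$. Every data assignment in $T^M$ is accepted under some setting of the $DM$ color bits. Fix a setting that accepts a set $Z\subseteq T^M$ of size at least $|T|^M2^{-DM}$. Leave only the data bits free.

The lists in $Z$ have equal probability, at least $\tfrac12\,2^{-\lambda M}0.2^{3DM}$. With $\eta=8D+\log(\ell+1)+2$, it follows that
$$|Z|\ge2\cdot2^{(s\lambda-\eta)M},\qquad \Pr(Z)\ge2\cdot2^{-((1-s)\lambda+\eta)M}.$$
Choose
$$M=\left\lfloor\frac{\log(1/\varepsilon)}{(1-s)\lambda+\eta}\right\rfloor.$$
Then $\Pr(Z)\ge2\varepsilon$, so the set $F$ of Lemma 1 contains at least half of $Z$.

**Rectangles have a small side.** Let $A\times B\subseteq\mathrm{Acc}$. Let $U$ be the set of records on whose data $A$ has at least $h$ distinct restrictions. Define $V$ likewise for $B$.

Suppose that both $U$ and $V$ have at least $2\lceil\delta M\rceil$ elements. Then they have disjoint subsets of size $\lceil\delta M\rceil$, so some $f_j$ matches a record $u\in U$ with a different record $v\in V$. The projection of $A\times B$ to the data of $u$ and $v$ is a rectangle with both sides of size at least $h$. Acceptance forces $\chi$ to be constant on it, a contradiction.

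Hence, for $M\ge1/\delta$,
$$\min(|A|,|B|)\le\Lambda:=h^M2^{4\delta\ell M}.$$

**Conclusion.** Lemmas 1 and 2(b) give
$$S\ge\frac{2^{(s\lambda-\eta-3\log h-12\delta\ell)M}}{O(N)},$$
where $N=O(n)$ for fixed $\delta$ and $\ell$. Since $\ell\le\lambda$,
$$\liminf_{\varepsilon\to0}\frac{\log S}{\log(1/\varepsilon)}\ge\frac{(s-12\delta)\lambda-\eta-3\log h}{(1-s)\lambda+\eta}.$$
As $\ell\to\infty$, the right side tends to $\gamma-12\delta/(1-s)$, which exceeds $\gamma-24\delta$. A sufficiently large fixed $\ell$ gives the required program. ∎
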